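# The Price of Calibration in Multivariate Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibrated multivariate regression (Liu, Wang and Zhao, 2015) aims to fit each of $m$ regression tasks at its own unknown noise level. We determine how far any method can meet this aim, by finding the minimax prediction risk when the error of each task is divided by its noise variance. For a coefficient matrix of rank $r$ and any design with $n$ rows and rank $p$, this risk is of order $r/n+(p/n)(r/m)^{\nu/(\nu+2)}$, where $\nu=n-p$. It can be polynomially larger than the risk with known noise levels. When $\nu=0$, only interpolating rules have finite maximal risk. Under a mild growth condition, the known-variance rate returns once $r$ tasks are excused, and $r-1$ do not suffice. For $s$ jointly relevant variables among $d\ge s^3$, with $\log m\le n$, the worst-case risk is of order $\min\{1,\ s/n+(\binom ds^{2/(n-s)}-1)/m\}$. For Gaussian designs with $s/n\to0$, it falls from 1 to 0 at $n\approx2s\log(d/s)/\log m$.

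## 1. Introduction

We are concerned with the multivariate linear model

$$Y=XB^0+Z,\tag{1}$$

where $X\in\mathbb R^{n\times d}$, $B^0\in\mathbb R^{d\times m}$, and the columns of $Z$ are independent with $Z_{*k}\sim N(0,\sigma_k^2I_n)$. Each column is a task, and its noise level $\sigma_k>0$ is unknown.

Two assumptions are commonly used to share information between tasks. The first is that $B^0$ has rank at most $r$ (Bunea et al., 2011; Giraud, 2011). The second is that $B^0$ has at most $s$ nonzero rows (Lounici et al., 2011). With unit noise levels and $p=\operatorname{rank}(X)$, the optimal rates for the average squared prediction error are

$$\text{Low Rank}:\ \frac rn+\frac{rp}{nm},\qquad\quad\text{Joint Sparsity}:\ \frac sn+\frac{s\log(ed/s)}{nm}.\tag{2}$$

Liu, Wang and Zhao (2015) observed that a common penalty overshrinks the quiet tasks. Their calibrated multivariate regression (CMR) addresses this with one square-root loss per task, and they assess it numerically by an adjusted prediction error. The in-sample excess version of that criterion is

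$$\mathcal L=\frac1{nm}\sum_{k=1}^m\ell_k,\qquad \ell_k=\frac{\|X\widehat B_{*k}-XB^0_{*k}\|^2}{\sigma_k^2}.\tag{3}$$

An oracle that knows the $\sigma_k$ attains (2) under this loss by rescaling the tasks.

The theory of CMR stops short of this oracle in two respects. (i) Its error bounds are proportional to $\sigma_{\max}^2$, so they control (3) only up to the factor $\sigma_{\max}^2/\sigma_{\min}^2$. (ii) It needs a restricted eigenvalue condition, together with $n\gtrsim r(d+m)$ or $n\gtrsim s(m+\log d)$.

We find how much of this gap can be closed. Under the conditions given in §3, the minimax rates for (3) are

$$\text{Low Rank}:\quad \frac rn+\frac{rp}{nm}\,H,\qquad H=\min\Big\{\kappa,\ \Big(\frac mr\Big)^{2/(\nu+2)}\Big\},\tag{4}$$

$$\text{Joint Sparsity}:\quad \Psi=\min\Big\{1,\ \frac sn+\frac{e^u-1}{m}\Big\},\qquad u=\frac{2}{n-s}\log\binom ds.\tag{5}$$

Here $\nu=n-p$, and $\kappa\in[1,\infty]$ is an upper bound on $\sigma_{\max}^2/\sigma_{\min}^2$. In (5) the noise levels are unrestricted.

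At the sample sizes assumed for CMR, both rates reduce to (2). There the variance ratio and the eigenvalue condition can be removed entirely. At smaller sample sizes, calibration has a cost that no estimator avoids.

We construct the estimators in §2 and state the matching bounds in §3. Computation is treated in §4 and related work in §5. All proofs are in the appendices.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The entrywise product is $a\circ b$. The projections onto a subspace $V$ and its complement are $P_V$ and $P_V^\perp$. The letters $c,C$ denote positive universal constants that may change between lines. We often use the Chernoff bound

$$\mathbb P(\chi^2_j\le jx)\le(ex)^{j/2},\qquad x>0.\tag{6}$$

## 2. Method

Both estimators first compute a joint fit. They then return selected tasks to their own least squares fit. A returned task has expected loss $\mathbb E\ell_k$ of order at most $p$, whereas a quiet task that the joint fit has missed can have arbitrarily large loss.

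### 2.1 Low Rank

Rotate $\mathbb R^n$ so that its first $p$ coordinates span the column space of $X$. Task $k$ then provides

$$y_k=\mu_k+\sigma_kw_k\in\mathbb R^p,\qquad w_k\sim N(0,I_p).$$

If $\nu\ge1$, it also provides an independent residual mean square $T_k\sim\sigma_k^2\chi^2_\nu/\nu$. The matrix $[\mu_1,\dots,\mu_m]$ is an arbitrary matrix of rank at most $r$, and $\ell_k=\|\widehat\mu_k-\mu_k\|^2/\sigma_k^2$. Least squares is $\widehat\mu_k=y_k$. Define

$$\mathcal K=\{a\in\mathbb R^m:\|a\|\le1,\ \|a\|_1\le\sqrt{2r}\},\qquad\lambda=2(\sqrt p+\sqrt m).$$

**Step 1.** Start from $\tau_k=2\|y_k\|/\sqrt p$. As long as there are $k$ and $a\in\mathcal K$ with

$$a_k\ge\frac1{\sqrt2}\qquad\text{and}\qquad\Big\|\sum_j\frac{a_jy_j}{\tau_j}\Big\|\le\frac{\sqrt p}8,\tag{7}$$

halve $\tau_k$ for the smallest such $k$. This is a variant of the smart scaling procedure of Kelner et al. (2024).

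**Step 2.** In the matrix $[y_1/\tau_1,\dots,y_m/\tau_m]$, set to zero all singular values that are at most $\lambda$. Multiply column $k$ of the result by $\tau_k$ to obtain $\widetilde\mu_k$.

**Step 3.** Let $\tau_{(2r)}$ be the $2r$-th largest of the $\tau_k$, and put

$$v_k=\begin{cases}\tau_{(2r)}^2&\text{if }\kappa<(m/r)^{2/(\nu+2)},\\ 100eHT_k&\text{otherwise.}\end{cases}\tag{8}$$

Return $\widehat\mu_k=\widetilde\mu_k$ if $\|y_k-\widetilde\mu_k\|^2\le9pv_k$, and $\widehat\mu_k=y_k$ otherwise.

We use least squares for all tasks if Step 1 does not stop, or if $\nu=0$ and $\kappa\ge m/r$.

### 2.2 Joint Sparsity

Here we write $y_k=Y_{*k}=\mu_k+\sigma_kw_k\in\mathbb R^n$. For each set of $s$ columns of $X$, choose an $s$-dimensional subspace containing them. Let $\mathcal V$ be this family of $N=\binom ds$ subspaces, and define

$$R_k(V)=\|P_V^\perp y_k\|^2,\qquad\widehat V\in\operatorname*{argmin}_{V\in\mathcal V}\sum_k\log R_k(V).$$

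With $K=64e^4$ and $h(x)=x\mathbf 1\{x>K\}$, let $\widehat F$ attain

$$\Gamma=\min_{F\subseteq\{1,\dots,m\}}\Big\{|F|+\max_{V\in\mathcal V}\sum_{k\notin F}h\Big(\frac{R_k(\widehat V)}{R_k(V)}\Big)\Big\}.\tag{9}$$

The second term measures how much better a rival support could fit the retained tasks. We take $\widehat\mu_k=y_k$ for $k\in\widehat F$, and $\widehat\mu_k=P_{\widehat V}y_k$ otherwise. A final projection onto the column space of $X$ gives a fit of the form $X\widehat B$ and cannot increase the loss.

## 3. Statistical Properties

We begin with Steps 1 and 2. Let $c_0$ be a sufficiently small universal constant.

**Assumption 1** *We have $2r\le m$ and $r\log(em/r)\le c_0p$.*

**Lemma 1** *Under Assumption 1, there is an event $\mathcal E$ of probability at least $1-5e^{-cp}$ on which Step 1 stops and:*

1. *$\tau_k\ge\sigma_k$ for every $k$;*
2. *the set $\mathcal B=\{k:\tau_k\ge10\sigma_k\}$ has fewer than $2r$ elements;*
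3. *the errors $\delta_k=\|\widetilde\mu_k-\mu_k\|^2/\tau_k^2$ satisfy $\sum_k\delta_k\le64r(p+m)$.*

Appendix A contains the proof. The lemma needs no incoherence, no bound on the signal and no residual degrees of freedom. The price of calibration comes from the few tasks in $\mathcal B$, whose identities are unknown.

### 3.1 Main Result

Let $\mathfrak R(X,r,\kappa)=\inf_{\widehat B}\sup\mathbb E\mathcal L$, where the supremum is over $\operatorname{rank}(B^0)\le r$ and $\sigma_{\max}^2/\sigma_{\min}^2\le\kappa$.

**Theorem 2** *Let $X$ be any design of rank $p$, let $1\le r\le\min(p,m)$, and let $\kappa\in[1,\infty]$. With $H$ as in (4),*

$$c\Big(\frac rn+\frac{rp}{nm}H\Big)\le\mathfrak R(X,r,\kappa)\le C\Big(\frac rn+\frac{rp}{nm}H\Big).$$

*In the single case where $\nu=0$ and $\kappa<m/r$, the upper bound assumes $r\log(em/r)\le c_0n$.*

We prove this in Appendix B. For unrestricted noise levels it gives, with no further conditions,

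$$\mathfrak R(X,r,\infty)\asymp\frac rn+\frac pn\Big(\frac rm\Big)^{\nu/(\nu+2)}.$$

For example, suppose $m\le p\asymp n$. The oracle rate $r/m$ becomes $(r/m)^{1/2}$ with two residual degrees of freedom and $(r/m)^{1/3}$ with one. Calibration costs only a constant factor exactly when $\nu+2\gtrsim\log(m/r)$.

### 3.2 Saturated Designs and Unknown Rank

The case $\nu=0$ covers generic designs with $d\ge n$, as well as low rank matrix denoising. Here we can count the tasks that must be given up. Let $\mathcal L_q$ be the loss (3) with its $q$ largest terms deleted.

**Theorem 3** *Let $p=n$ and $1\le r\le\min(n,m)$. Take suprema over $\operatorname{rank}(B^0)\le r$ and all noise levels.*

*(i) Suppose $q<r$ and an estimator has $\sup\mathbb E\mathcal L_q<\infty$. Then, almost surely, $X\widehat B$ differs from $Y$ in at most $q$ columns. Consequently, at every parameter value,*

$$\mathbb E\mathcal L_q\ge1-2q/m-\sqrt{2/n}.$$

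*(ii) Under Assumption 1, some estimator has $\sup\mathbb E\mathcal L_r\le C(r/n+r/m)$.*

The proof is in Appendix C. Taking $q=0$ shows that finite maximal risk forces $X\widehat B=Y$. Thus $\mathfrak R(X,r,\infty)=1$ exactly, even for $r=1$.

The tuning of CMR does not involve $r$, whereas our estimator uses it. The next result, proved in Appendix D, shows that this cannot be avoided.

**Theorem 4** *Let $\nu\ge1$ and $0<f\le1$. Suppose an estimator has $\mathbb E\mathcal L\le fp/n$ when $B^0=0$ and all $\sigma_k=1$. For every $1\le r\le\min\{p,\sqrt{mf}\}$, its maximal risk over rank at most $r$ and all noise levels is at least*

$$c\,\frac{rp}{nm}\,f^{-2/\nu}.$$

Fix $\nu$ and let $p\ge m\to\infty$. An estimator that is rate optimal at rank one has $f\asymp m^{-\nu/(\nu+2)}$. At rank $r\asymp m^{1/(\nu+2)}$, it therefore exceeds the minimax risk by a factor of order at least $m^{2/(\nu+2)^2}$.

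### 3.3 Joint Sparsity

Let $\mathfrak S(X,s)$ be the minimax value of $\mathbb E\mathcal L$ over all noise levels and all $B^0$ with at most $s$ nonzero rows. Least squares shows that $\mathfrak S\le1$.

**Theorem 5** *Let $1\le s\le\min(d,n/4)$ and $\log m\le n$, and let $\Psi$ be as in (5).*

*(i) For every design, $\mathfrak S(X,s)\le C\Psi$.*

*(ii) If $d\ge s^3$ and $X$ has independent $N(0,1)$ entries, then $\mathbb E\,\mathfrak S(X,s)\ge c\Psi$.*

The two bounds have the same exponent $u$, which allows us to locate a sharp transition.

**Corollary 6** *In the setting of Theorem 5(ii), suppose $s/n\to0$. Then, in probability,*

$$\mathfrak S(X,s)\to\begin{cases}0&\text{if }u-\log m\to-\infty,\\1&\text{if }u-\log m\to+\infty.\end{cases}$$

The proofs occupy Appendices E and F.

**Remark 7** *With known noise levels, $m$ tasks divide the sample cost of the unknown support by $m$. With unknown levels they divide it only by $\log m$. For instance, let $d\to\infty$ with $d\ge s^3$, $m=\lceil\log d\rceil$ and $n=s\lceil\sqrt{\log d}\rceil$. The oracle risk tends to zero, yet no estimator asymptotically improves on the raw data in the worst case.*

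## 4. Computational Algorithm

For fixed $k$, condition (7) is a second-order cone feasibility problem. It need not be solved exactly. The proofs apply to any test that accepts when the minimal norm in (7) is at most $\sqrt p/8$ and rejects when it exceeds $\sqrt p/6$.

On $\mathcal E$, the number of halvings is at most $\sum_k\log_2\{2\|y_k\|/(\sigma_k\sqrt p)\}$. Steps 2 and 3 need one singular value decomposition. With high probability, the running time is thus polynomial in the dimensions and in the logarithm of the signal-to-noise ratio.

The estimators of Theorems 3(ii) and 5(i) use exhaustive search, and we make no efficiency claim for them.

## 5. Discussion and Conclusion

For a common unknown variance, low rank regression was analyzed by Bunea et al. (2011) and Giraud (2011). For unequal variances, Leeb and Romanov (2021) study shrinkage after whitening. Gavish et al. (2023) estimate the whitening matrix from a pure-noise sample whose size is proportional to the dimension. Zhang et al. (2022) and Landa et al. (2026) need no such sample, but assume incoherent or delocalized signals.

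Our lower bounds use signals carried by single tasks, which the models of Liu, Wang and Zhao allow. The confounding of such a signal with noise is classical in factor analysis (Anderson and Rubin, 1956). To our knowledge, its minimax cost (4) and the threshold at $r$ excused tasks are new.

The halving scheme and the induction behind Lemma 1(1) are adapted from Kelner et al. (2024), who use them to rescale the Lasso. We add the count of overestimated scales in Lemma 1(2). Keeping an estimate near the raw data to protect individual components goes back to Efron and Morris (1972).

For a single sparse regression, Verzelen (2012) found risks growing like $\exp\{Cs\log(d/s)/n\}$ in several problems, with different constants $C$ in the upper and lower bounds. Reeves et al. (2019) obtained the sharp detection threshold for binary coefficients by a conditional second moment argument. Lemma 8 below follows that approach, with the block supports of Joseph and Barron (2012). It uses continuous coefficients, which locates the critical noise variance up to a constant factor, as (5) requires.

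Our results concern Gaussian noise and expected in-sample loss. We leave open the sparse rate for $d<s^3$, and whether the extra condition in Theorem 2 can be dropped.

## Appendix A. Proof of Lemma 1

Let $W=[w_1,\dots,w_m]$. Fix an $r$-dimensional space $V$ containing all the $\mu_k$, and put $G=P_V^\perp W$.

We use the matrix deviation inequality (Vershynin, 2018, §9.1). If $A$ is a $j\times m$ standard Gaussian matrix and $\mathcal K$ lies in the unit ball, then with probability at least $1-2e^{-z^2}$,

$$\sup_{b\in\mathcal K}\big|\|Ab\|-\sqrt j\|b\|\big|\le C(\gamma+z),\qquad\gamma=\mathbb E\sup_{b\in\mathcal K}|\langle g,b\rangle|,\quad g\sim N(0,I_m).$$

For $b\in\mathcal K$ and $x\ge0$, we have $|\langle g,b\rangle|\le x\sqrt{2r}+\|(|g|-x)_+\|$. Also $\mathbb E(|g_1|-x)_+^2\le e^{-x^2/2}$. Taking $x^2=2\log(em/r)$ gives $\gamma\le3\sqrt{c_0p}$.

Apply the inequality with $j=p$ and $j=p-r$, and with $z$ a small multiple of $\sqrt p$. Use also the standard bound $\mathbb P(\|W\|>\lambda)\le e^{-p/2}$. We obtain an event $\mathcal E$ on which $\|W\|\le\lambda$ and

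$$\sqrt p\,(\|b\|-\tfrac16)\le\|Gb\|\le\|Wb\|\le\sqrt p\,(\|b\|+\tfrac16)\qquad\text{for all }b\in\mathcal K.\tag{10}$$

Its complement has probability at most $5e^{-cp}$, where $c$ does not depend on the small constant $c_0$. Since $m\le e^{c_0p}$, the Cauchy–Schwarz inequality gives

$$\mathbb E\big[(p+\|W\|^2)\mathbf 1_{\mathcal E^c}\big]\le C/m^2.\tag{11}$$

By homogeneity, (10) implies that every $b$ with at most $2r$ nonzero entries satisfies

$$\tfrac56\sqrt p\,\|b\|\le\|Gb\|\le\|Wb\|\le\tfrac76\sqrt p\,\|b\|.\tag{12}$$

**Part 1.** Write $\theta_k=\sigma_k/\tau_k$. Initially $\theta_k\le3/5$, because $\|y_k\|\ge\sigma_k\|G_{*k}\|$. Suppose all $\theta_j\le1$ and (7) holds. Then $\theta\circ a\in\mathcal K$. Projecting the sum in (7) onto $V^\perp$ and using (10),

$$\frac18\ge\frac{\|G(\theta\circ a)\|}{\sqrt p}\ge\frac{\theta_k}{\sqrt2}-\frac16.$$

Hence $\theta_k<1/2$, and halving $\tau_k$ preserves $\theta_k\le1$. In particular, Step 1 stops.

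**Part 2.** Suppose Step 1 has stopped, and let $J$ be any set of $2r$ tasks. The null space of $[\mu_j/\tau_j]_{j\in J}$ has dimension at least $r$. Its projector $\Pi$ therefore has a diagonal entry $\Pi_{kk}\ge1/2$.

The unit vector $a=\Pi_{*k}/\sqrt{\Pi_{kk}}$, extended by zeros, lies in $\mathcal K$ and has $a_k\ge1/\sqrt2$. It cancels the signal, so the failure of (7) means $\|W(\theta\circ a)\|>\sqrt p/8$. Consequently

$$\max_{j\in J}\theta_j>\frac{\sqrt p}{8\|W\|}\ \text{ always},\qquad\max_{j\in J}\theta_j>\frac1{10}\ \text{ on }\mathcal E,\tag{13}$$

where the second bound uses (12). Thus $|\mathcal B|<2r$ on $\mathcal E$.

**Part 3.** The rescaled noise $W\operatorname{diag}(\theta)$ has norm at most $\lambda$. By Weyl's inequality, Step 2 retains at most $r$ singular values. The rescaled error therefore has rank at most $2r$ and spectral norm at most $2\lambda$. Its squared Frobenius norm is at most $8r\lambda^2\le64r(p+m)$. ∎

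## Appendix B. Proof of Theorem 2

**Lower bound.** Take all $\sigma_k=1$, and let only the first $r$ rows, or only the first $r$ columns, of $[\mu_k]$ be nonzero. These are Gaussian location models of dimensions $rm$ and $rp$. Hence

$$nm\,\mathfrak R\ge\max(rm,rp).\tag{14}$$

Call a task *null* if $\mu_k=0$ and $\sigma_k=1$. Call it *planted at level $t$* if $\sigma_k^2=t$ and $\mu_k\sim N(0,(1-t)I_p)$. In both cases $y_k\sim N(0,I_p)$. The likelihood ratio of a planted task to a null task is therefore

$$\Lambda_k=t^{-\nu/2}\exp\{-\nu T_k(1/t-1)/2\}\le t^{-\nu/2},\tag{15}$$

with $\Lambda_k=1$ when $\nu=0$.

Put $b=\lfloor m/r\rfloor$ and $1/t=\min\{\kappa,b^{2/(\nu+2)}\}$, so that $1/t\ge H/2$. If $t>1/2$, then (14) suffices. Assume $t\le1/2$.

Form $r$ disjoint blocks of $b$ tasks. Independently in each block, with probability $1/2$, plant one uniformly chosen task. All other tasks are null. This prior respects the constraints on the rank and on the variance ratio.

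Fix a task $k$ in a block, and let $\mathbb E_0$ denote expectation given that its block is entirely null. Given that $k$ is planted, the posterior mean of $\mu_k$ is $(1-t)y_k$. With $\omega=\Lambda_k/(bt)$, the Bayes risk of this task therefore satisfies

$$\mathbb E\ell_k\ge\frac12\mathbb E_0\Big[\|\widehat\mu_k\|^2+\omega\|\widehat\mu_k-(1-t)y_k\|^2\Big]\ge\frac{(1-t)^2}2\,\mathbb E_0\Big[\frac{\omega}{1+\omega}\|y_k\|^2\Big].$$

By (15) and the choice of $t$, we have $\omega\le1$. Under $\mathbb E_0$, the variable $\omega$ is independent of $y_k$ and has mean $1/(bt)$. Thus $\mathbb E\ell_k\ge p/(16bt)$.

Summing over the $rb$ tasks gives $nm\,\mathfrak R\ge rpH/32$. Together with (14), this proves the lower bound.

**Upper bound under Assumption 1.** If $\nu=0$ and $\kappa\ge m/r$, least squares attains the bound. In the other cases, Step 3 guarantees

$$\ell_k\le2\|w_k\|^2+18pv_k/\sigma_k^2.\tag{16}$$

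Write $y=(y_1,\dots,y_m)$. Both choices in (8) have the following properties.

- (a) On $\mathcal E$, we have $\mathbb E[v_k\mid y]\le CH\sigma_k^2$. Whenever Step 1 stops, $\mathbb E[v_k\mid y]\le CH\sigma_k^2(1+\|W\|^2/p)$.
- (b) The expected number of $k\notin\mathcal B$ with $v_k<\tau_k^2$ is at most $2rH$.

For the first choice, $H=\kappa$. Property (a) follows from (13), applied to the $2r$ tasks with the largest $\tau_j$, and (b) is immediate.

For the second choice, (a) follows from the independence of $T_k$ and $y$. A task counted in (b) has $T_k/\sigma_k^2<1/(eH)$. By (6), the expected number of such tasks is at most $mH^{-\nu/2}=rH$.

Now work on $\mathcal E$, where $\|w_k\|^2\le2p$. If $\delta_k\le p$, then $\|y_k-\widetilde\mu_k\|\le3\tau_k\sqrt p$. A task is thus returned to least squares only if $\delta_k>p$ or $v_k<\tau_k^2$. A retained task outside $\mathcal B$ has $\ell_k\le100\delta_k$. Using (16) for the tasks in $\mathcal B$,

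$$\sum_k\ell_k\le102\sum_k\delta_k+2p\,\#\{k\notin\mathcal B:v_k<\tau_k^2\}+\sum_{k\in\mathcal B}\Big(4p+\frac{18pv_k}{\sigma_k^2}\Big).$$

For fixed parameters, $\mathcal E$ and $\mathcal B$ are determined by $y$. Lemma 1, (a) and (b) therefore bound the expectation on $\mathcal E$ by $C(rm+rpH)$.

Since $H\le m$, the contribution of $\mathcal E^c$ is at most $C$, by (16), (a) and (11). This also covers the event that Step 1 does not stop.

**Removing Assumption 1.** Least squares has risk $p/n$. This suffices if $m<2r$ or $p\le C_0r$, where $C_0$ is a large constant.

It remains to treat $\nu\ge1$, $p>C_0r$ and $r\log(em/r)>c_0p$. Let $m_0=\lceil p^3/r^2\rceil$. For large $C_0$ we have $r\log(2em_0/r)\le c_0p$, and hence $m>2m_0$.

Split the tasks into groups with sizes in $[m_0,2m_0]$, and treat each group separately. Assumption 1 holds in every group. Since $\nu/(\nu+2)\ge1/3$, the risk in each group is at most

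$$C\Big\{\frac rn+\frac pn\Big(\frac r{m_0}\Big)^{1/3}\Big\}\le\frac{2Cr}n.\qquad∎$$

## Appendix C. Proof of Theorem 3

**Part (i).** Let $R=\sup\mathbb E\mathcal L_q$, and fix a set $J$ of $q+1\le r$ tasks. Plant these tasks independently at level $t$, and let the others be null. For every $t$, the matrix $Y$ is then standard Gaussian.

At least one task of $J$ is counted in $\mathcal L_q$, so

$$\mathbb E\min_{k\in J}\|\widehat\mu_k-y_k\|^2\le2t(nmR+rn).$$

The left side does not depend on $t$, so it is zero. This holds for every $J$. Hence at most $q$ columns are altered for Lebesgue-almost every $Y$, and so almost surely under every parameter value.

At least $m-2q$ of the counted tasks therefore have $\ell_k=\|w_k\|^2$. It follows that

$$m\mathcal L_q\ge m-2q-\sum_k\big|\|w_k\|^2/n-1\big|.$$

Each summand has mean at most $\sqrt{2/n}$, which gives the stated bound.

**Part (ii).** Run Steps 1 and 2, using least squares if Step 1 does not stop. Call a unit vector $a$ a *witness* if it has at most $r+1$ nonzero entries and $\|\sum_ja_jy_j/\tau_j\|\le\sqrt p/12$. Let $F$ be a smallest set of tasks meeting the support of every witness. Return $y_k$ for $k\in F$, and $\widetilde\mu_k$ otherwise.

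On $\mathcal E$, a unit vector with at most $r+1$ nonzero entries, all outside $\mathcal B$, has $\|G(\theta\circ a)\|>\sqrt p/12$ by (12). It cannot be a witness. So $\mathcal B$ meets the support of every witness, and $|F|\le|\mathcal B|<2r$.

Any $r+1$ tasks outside $F$ support a unit vector $a$ with $\sum_ja_j\mu_j/\tau_j=0$. This vector is not a witness, so $\|W(\theta\circ a)\|>\sqrt p/12$. Hence all but at most $r$ of the tasks outside $F$ satisfy $\theta_k>\sqrt p/(12\|W\|)$. On $\mathcal E$, (12) shows in the same way that all but at most $r$ satisfy $\theta_k>1/14$.

On $\mathcal E$ we conclude that

$$nm\mathcal L_r\le196\sum_k\delta_k+4rp\le Cr(p+m).$$

Off $\mathcal E$, Step 2 still guarantees $\|y_k-\widetilde\mu_k\|\le\lambda\tau_k$. Thus $nm\mathcal L_r\le Cm^2\|W\|^2$, and (11) finishes the proof. ∎

## Appendix D. Proof of Theorem 4

Put $A=400^2$ and $t=(Af)^{2/\nu}$, so that $1/t\ge A^{-2}f^{-2/\nu}$. If $t>1/2$, the claim follows from (14). Otherwise, use the blocks of Appendix B and plant exactly one uniformly chosen task in each.

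Let $P_0$ be the law under which all tasks are null, and let $Q_k$ be the law given that $k$ is planted. Then $dQ_k/dP_0=\Lambda_k\Lambda'$, where $\Lambda'$ is the product, over the other blocks, of the block averages of the $\Lambda_j$.

By (15), $\Lambda_j\le1/(Af)$. Since $b\ge m/(2r)$ and $r^2\le mf$,

$$\mathbb E_{Q_k}\Lambda'=\mathbb E_{P_0}\Lambda'^2\le\Big(1+\frac1{Afb}\Big)^r\le e^{2/A}\le2.$$

Let $D_k=\{\|\widehat\mu_k\|^2\ge p/16\}$. Splitting according to whether $\Lambda'>100$,

$$Q_k(D_k)\le\frac2{100}+\frac{100}{Af}P_0(D_k).$$

The hypothesis and Markov's inequality give $\sum_kP_0(D_k)\le16mf$. The average of $Q_k(D_k)$ over the $rb\ge m/2$ tasks in the blocks is therefore at most $1/25$.

By the Paley–Zygmund inequality, a planted task has $\|\mu_k\|^2\ge p/4$ with probability at least $1/12$. If this happens and $D_k$ fails, then $\ell_k\ge p/(16t)$. The expected total loss is thus at least $(\frac1{12}-\frac1{25})\,rp/(16t)$, which proves the claim. ∎

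## Appendix E. Proof of Theorem 5(i)

Since $\mathfrak S\le1$, we may assume $n\ge12$. Write $\bar n=n-s$, so that $\bar n\ge9$. The estimator is equivariant under rescaling each task, so we may take all $\sigma_k=1$. Let $V_0\in\mathcal V$ contain all the $\mu_k$, and put $\widetilde\ell_k=\|P_{\widehat V}y_k-\mu_k\|^2$.

**The joint fit.** For each $V\in\mathcal V$, fix a $2s$-dimensional space $U\supseteq V+V_0$, and let $A_k(V)=\|P_U^\perp w_k\|^2$. We have

$$P_Vy_k-\mu_k=P_Uw_k-(P_U-P_V)y_k.$$

The two terms on the right have squared norms $\|w_k\|^2-A_k(V)$ and $R_k(V)-A_k(V)$. Therefore

$$1+\frac{\|P_Vy_k-\mu_k\|^2}{2A_k(V)}\le\frac{\|w_k\|^2}{A_k(V)}\cdot\frac{R_k(V)}{A_k(V)}.$$

By the definition of $\widehat V$, we have $\prod_kR_k(\widehat V)\le\prod_kR_k(V_0)\le\prod_k\|w_k\|^2$. Hence

$$\sum_k\log\Big(1+\frac{\widetilde\ell_k}{2\|w_k\|^2}\Big)\le2\max_V\sum_k\log\frac{\|w_k\|^2}{A_k(V)}.\tag{17}$$

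For fixed $V$, the ratios $A_k(V)/\|w_k\|^2$ are independent $\operatorname{Beta}(\alpha,s)$ variables, with $\alpha=n/2-s\ge n/4$. Their moment of order $-\alpha/2$ equals $\prod_{i=0}^{s-1}\frac{\alpha+i}{\alpha/2+i}\le2^s$.

For any random variables $S_V$ and any $z>0$, Jensen's inequality gives

$$\mathbb E\max_VS_V\le z^{-1}\log\sum_V\mathbb Ee^{zS_V}.\tag{18}$$

With $z=\alpha/2$, this bounds the expectation of (17) by $16(ms+\log N)/n$.

Let $\mathcal A=\{\max_k\|w_k\|^2\le9n\}$ and $\Delta=\sum_k\min(1,\widetilde\ell_k/n)$. We conclude that

$$\mathbb E[\Delta\mathbf 1_{\mathcal A}]\le C(ms+\log N)/n.\tag{19}$$

**Reduction to $\Gamma$.** Put $x_k=R_k(\widehat V)/R_k(V_0)$. Then

$$\widetilde\ell_k\le2\|w_k\|^2\{1+K+h(x_k)\},\qquad|\widehat F|+\sum_{k\notin\widehat F}h(x_k)\le\Gamma\le m.$$

In particular, $\mathcal L\le C\max_k\|w_k\|^2/n$ always. Since $m\le e^n$, the tail bound $\mathbb P(\|w_k\|>\sqrt n+z)\le e^{-z^2/2}$ shows that $\mathcal A^c$ contributes at most $Ce^{-n}$ to the risk.

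On $\mathcal A$, apply the displayed bound on $\widetilde\ell_k$ to the tasks with $\widetilde\ell_k>n$, of which there are at most $\Delta$. This gives

$$m\mathcal L\le C(\Delta+\Gamma).\tag{20}$$

**Bounding $\Gamma$.** Let $\xi_k(V)=16n/R_k(V)$. A noncentral chi-square variable stochastically dominates the central one, so (6) gives

$$\mathbb P\{\xi_k(V)\ge x\}\le(64/x)^{\bar n/2}.\tag{21}$$

Set $\rho=Ke^u$. By a union bound, $\mathbb P\{\max_V\xi_k(V)>\rho\}\le e^{-2\bar n}$.

In (9), try the set $F$ of tasks for which $\widetilde\ell_k>n$ or $\max_V\xi_k(V)>\rho$. On $\mathcal A$, every other task has $R_k(\widehat V)\le16n$. Therefore

$$\Gamma\le|F|+\max_V\sum_k\eta_k(V),\qquad\eta_k(V)=\xi_k(V)\mathbf 1\{K<\xi_k(V)\le\rho\}.$$

Take $z=\bar n(4+u)/(8\rho)$. The function $\log(x/64)/x$ decreases on $[K,\rho]$, so $zx\le(\bar n/8)\log(x/64)$ on that interval. Using $1+\bar n/8\le\bar n/4$ and then (21),

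$$\mathbb Ee^{z\eta}\le1+z\,\mathbb E[\eta e^{z\eta}]\le1+64z\,\mathbb E\big[(\xi/64)^{\bar n/4}\mathbf 1\{\xi>K\}\big]\le1+128ze^{-\bar n}.$$

For fixed $V$ the $\eta_k(V)$ are independent, so (18) yields

$$\mathbb E\max_V\sum_k\eta_k(V)\le\frac{4Kue^u}{4+u}+128me^{-\bar n}\le4K(e^u-1)+128me^{-\bar n}.$$

Combine this with (19), (20) and $\log N/n\le e^u-1$. We obtain $\mathbb E\mathcal L\le C\{s/n+(e^u-1)/m\}$. ∎

## Appendix F. Proofs of Theorem 5(ii) and Corollary 6

Let $M=\lfloor d/s\rfloor\ge s^2$, and form $s$ disjoint blocks of $M$ variables. Draw a unit vector $\beta\in\mathbb R^d$ as follows. Its support consists of one uniformly chosen variable from each block. Independently, its vector $\bar\beta$ of nonzero values is uniform on

$$\Omega=\big\{x\in\mathbb R^s:\|x\|=1,\ 1/(2\sqrt s)\le x_i\le2/\sqrt s\ \text{for all }i\big\}.$$

Set $t_0=M^{-2s/(\bar n+1)}$ and $t=C_1t_0$, where $C_1\ge e^{128}$ is a sufficiently large universal constant.

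**Lemma 8** *Suppose $t\le1/2$, and let $y=\sqrt{1-t}\,X\beta+\sqrt t\,w$ with $w\sim N(0,I_n)$. The total variation distance between the laws of $(X,y)$ and $(X,w)$ is at most $Ce^{-n/(8s)}$.*

**Proof** Let $\Lambda$ be the likelihood ratio, and let $\mathbb E_0$ refer to the law of $(X,w)$. The response is standard normal under both laws, so $\mathbb E_0[\Lambda\mid y]=1$.

Let $\beta'$ be an independent copy of $\beta$, and put $\varrho=(1-t)\langle\beta,\beta'\rangle\ge0$. Integrating out each row of $X$ produces a bivariate normal density with correlation $\varrho$. For $\|y\|^2\le2n$, this gives

$$\mathbb E_0[\Lambda^2\mid y]=\mathbb E\Big[(1-\varrho^2)^{-n/2}e^{\varrho\|y\|^2/(1+\varrho)}\Big]\le\mathbb E\big[(1-\varrho)^{-n/2}e^{2n\varrho}\big].\tag{22}$$

The two supports share exactly $j$ variables with probability at most $\binom sjM^{-j}$.

*Overlaps $j\le s/8$.* Here $\varrho\le4j/s\le1/2$, so the integrand is at most $e^{12nj/s}$. From $t_0\le e^{-128}$ we get $M\ge e^{48n/s}$, and hence $s/M\le M^{-1/2}\le e^{-24n/s}$. These overlaps contribute at most

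$$(1+e^{12n/s}/M)^s\le\exp(e^{-12n/s}).$$

*Overlaps $j>s/8$.* Put $x=1-j/s$ and $\zeta=1-\langle\bar\beta,\bar\beta'\rangle$. The variable $\zeta$ is independent of the supports.

The set $\Omega$ contains the direction of every point of $[1,2]^s$. That cube has Gaussian measure at least $8^{-s}$, so $\Omega$ has normalized surface measure at least $8^{-s}$. A spherical cap of height $\delta$ has measure at most $(2\delta)^{(s-1)/2}$. Thus

$$\mathbb P(\zeta\le\delta)\le8^s(2\delta)^{(s-1)/2}.$$

Positivity of the entries gives $1-\varrho\ge\zeta$. The unshared coordinates give $1-\varrho\ge\|\beta-\beta'\|^2/2\ge x/4$. Also $1-\varrho\ge t$. So $1-\varrho\ge\max(\delta_0,\zeta)$, where

$$\delta_0=\max(t,x/4)\ge t^{1-x}(x/4)^x\ge t^{1-x}/6.$$

A dyadic decomposition now yields

$$\mathbb E\max(\delta_0,\zeta)^{-n/2}\le\sum_{i\ge0}(2^i\delta_0)^{-n/2}\,8^s(2^{i+2}\delta_0)^{(s-1)/2}\le16^s\delta_0^{-(\bar n+1)/2}.$$

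We have $M^{-j}=t_0^{(1-x)(\bar n+1)/2}$ and $1-x>1/8$. For large $C_1$, these overlaps therefore contribute at most

$$32^se^{2n}\big(6C_1^{-1/8}\big)^{(\bar n+1)/2}\le e^{-n}.$$

It follows from (22) that $\operatorname{Var}_0(\Lambda\mid y)\le2e^{-12n/s}+e^{-n}$ whenever $\|y\|^2\le2n$. The complementary event has probability at most $e^{-n/8}$. The Cauchy–Schwarz inequality completes the proof. ∎

**Proof of Theorem 5(ii).** Fixing the support shows that $\mathfrak S\ge s/n$ almost surely. We may thus assume that $n/s$ exceeds a large constant. Since $N\le(2eM)^s$, we have $e^u\le4M^{2s/\bar n}$.

*Case $t\le1/2$.* Fix $\epsilon\in(0,1/2)$. With probability $1-\epsilon$, let all tasks be null. Otherwise, give one uniformly chosen task the coefficients $\sqrt{1-t}\,\beta$ and the variance $t$, and leave the rest null.

Consider the event $D_k=\{\|\widehat\mu_k\|\ge(1-2\epsilon)\sqrt n\}$. If all tasks are null, then $D_k$ forces $\ell_k\ge(1-2\epsilon)^2n$. If task $k$ is chosen and $\|\mu_k\|\ge(1-\epsilon)\sqrt n$, then the failure of $D_k$ forces $\ell_k\ge\epsilon^2n/t$. Lemma 8 therefore gives

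$$\mathbb E\,\mathfrak S\ge\min\Big\{(1-2\epsilon)^3,\frac{\epsilon^3}{mt}\Big\}\Big[1-Ce^{-n/(8s)}-\mathbb P\big\{(1-t)\chi_n^2<(1-\epsilon)^2n\big\}\Big].\tag{23}$$

Because $m\le e^n$, we also have

$$\frac1{mt}\ge\frac{m^{-1/(\bar n+1)}}{C_1}\Big(\frac{e^u}{4m}\Big)^{\bar n/(\bar n+1)}\ge c\Big(\frac{e^u}m\Big)^{\bar n/(\bar n+1)}.\tag{24}$$

For $\epsilon=1/3$, the bracket in (23) is at least $1/2$. Hence $\mathbb E\,\mathfrak S\ge c\min(1,e^u/m)$, as required.

*Case $t>1/2$.* Now $s\log M\le Cn$ and $e^u-1\le Cs\log(2eM)/n$. If $M$ is bounded, the bound $s/n$ suffices. Assume that $M$ is large.

Consider vectors with one entry $1/\sqrt s$ in each block. Greedy packing gives at least $(M/4)^{s/2}$ of them that pairwise differ in more than $s/2$ blocks. Their squared distances lie in $[1,2]$. Keep $N'=\lceil M^{c's}\rceil\ge16$ of them, where $c'$ is a small constant.

By chi-square tail bounds and a union bound, with probability at least $1/2$ all squared distances between their images under $X$ lie in $[n/2,4n]$. Multiply the vectors by $\{\log N'/(8n)\}^{1/2}$ and use them as the coefficients of task 1, with unit noise.

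The pairwise Kullback–Leibler divergences are then at most $(\log N')/4$. The squared distances between the means are at least $(\log N')/16$. Fano's inequality gives $\sup\mathbb E\ell_1\ge c\log N'$ for such designs. Hence $\mathbb E\,\mathfrak S\ge cs\log M/(nm)$, which finishes the proof. ∎

**Proof of Corollary 6.** The first limit follows from Theorem 5(i). If $e^u/m\to\infty$, then (24) gives $mt\to0$. By (23), $\liminf\mathbb E\,\mathfrak S\ge(1-2\epsilon)^3$ for every $\epsilon\in(0,1/2)$. Since $\mathfrak S\le1$, it converges to 1 in probability. ∎
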